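\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={\normalfont(\roman*)},itemsep=0pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rn}{{\mathbf{R}^n}}
\newcommand{\Pp}{\mathcal{P}_2}
\newcommand{\LS}{\mathrm{LSF}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Symp}{\mathrm{Sym}^+}
\newcommand{\Bary}{\mathscr{B}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\Id}{\mathbf{1}_n}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
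\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\dive}{div}

\title{\bfseries\large ON THE LOCAL CLOSURE UNDER BARYCENTERS\\ OF LOCATION-SCATTER FAMILIES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We determine the generators whose location-scatter family (LSF) contains the 2-Wasserstein barycenters of its nearby elements. In dimension $n\geq2$, a generator with invertible covariance has this property if and only if it is elliptical, or the area of polygons with vertices in its support is controlled by the sum of their squared sides. The second class contains fractal measures of dimension arbitrarily close to $n$. In the plane, it is characterized by a John condition on the complement of the support. For every other generator, the geodesics joining almost every pair of elements leave the LSF. Finally, for an absolutely continuous generator with finitely many affine symmetries, we prove that a geodesic stays in the LSF exactly when the scatter matrices of its endpoints commute.
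\end{abstract}

\section{Introduction}

Let $\Pp(\Rn)$ be the space of Borel probability measures with finite second moments, endowed with the Wasserstein distance $W_2$. For $\mu_1,\dots,\mu_N\in\Pp(\Rn)$ and non-negative weights $\bl=(\lambda_1,\dots,\lambda_N)$ with sum one, let $\Bary_\bl(\mu_1,\dots,\mu_N)$ be the set of minimizers of $\nu\mapsto\sum_j\lambda_jW_2^2(\mu_j,\nu)$. These are the barycenters of Agueh and Carlier \cite{AC}. For $N=2$ they are the points on the geodesics from $\mu_1$ to $\mu_2$.

The location-scatter family with generator $\mu_0\in\Pp(\Rn)$ is
\[
\LS(\mu_0):=\{(f_{A,m})_\#\mu_0:\ A\in\Symp,\ m\in\Rn\},\qquad f_{A,m}(x):=Ax+m,
\]
where $\Symp$ is the cone of positive definite symmetric matrices. Corollary 4.5 of \cite{AE} asserted that $\LS(\mu_0)$ contains the barycenters of its elements whenever $\mu_0$ is absolutely continuous and normalized, that is, centered with identity covariance. Aldrigo \cite{Ald} disproved this, and showed that the conclusion holds for every radially symmetric generator.

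The counterexample in \cite{Ald} is obtained by smoothing a measure with three atoms, and it uses two very different scatter matrices. For the atomic measure, nearby matrices would not do: the optimal plan would match corresponding atoms, and the geodesic would remain in the family. This suggests the following question. \emph{For which generators does closure under barycenters hold for nearby scatter matrices?}

We say that $\LS(\mu_0)$ is \emph{locally closed under barycenters} if every $A_*\in\Symp$ has a neighborhood $U$ such that
\begin{equation}\label{eq_local}
\Bary_\bl\big((f_{A_1,m_1})_\#\mu_0,\dots,(f_{A_N,m_N})_\#\mu_0\big)\subseteq\LS(\mu_0)
\end{equation}
for all $N$, all weights $\bl$, all $A_j\in U$ and all $m_j\in\Rn$.

The answer involves two classes of generators. A measure is \emph{elliptical} if it is an invertible affine image of a radially symmetric one. The second class is defined by a condition on the support alone. A \emph{polygon} in $E\subseteq\Rn$ is a finite sequence $\bx=(x_0,\dots,x_k)$ of points of $E$ with $x_k=x_0$. Writing $x\wedge y:=x\otimes y-y\otimes x$, we set
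\[
\ba(\bx):=\frac12\sum_{i=0}^{k-1}x_i\wedge x_{i+1},\qquad \bq(\bx):=\sum_{i=0}^{k-1}|x_{i+1}-x_i|^2 .
\]
The entries of $\ba(\bx)$ are the signed areas enclosed by the projections of $\bx$ on the coordinate planes. We call $E$ \emph{slender} if there is $\Lambda\geq0$ such that
\[
|\ba(\bx)|\leq\Lambda\,\bq(\bx)\quad\text{for every polygon $\bx$ in $E$},
\]
whatever its number of vertices. The least such constant is denoted by $\Lambda(E)$.

\begin{theorem}\label{th_main}
Let $n\geq2$ and let $\mu_0\in\Pp(\Rn)$ have invertible covariance. The following are equivalent.
\begin{enumerate}
\item $\LS(\mu_0)$ is locally closed under barycenters.
\item There is a non-empty open set $U\subseteq\Symp$ such that, for all $A,B\in U$, at least one $W_2$-midpoint of $A_\#\mu_0$ and $B_\#\mu_0$ belongs to $\LS(\mu_0)$.
\item The pairs $(A,B)\in\Symp\times\Symp$ for which some geodesic from $A_\#\mu_0$ to $B_\#\mu_0$ is contained in $\LS(\mu_0)$ do not form a Lebesgue null set.
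\item Either $\mu_0$ is elliptical or $\spt\mu_0$ is slender.
\end{enumerate}
If $\spt\mu_0$ is slender and $U$ is small enough, the barycenter in \eqref{eq_local} is unique and equals $(f_{A_\bl,m_\bl})_\#\mu_0$, where $A_\bl:=\sum_j\lambda_jA_j$ and $m_\bl:=\sum_j\lambda_jm_j$.
\end{theorem}

No regularity of $\mu_0$ is assumed. The two cases in (iv) exclude each other, because an ellipse is not slender. In the slender case the nonlinear matrix equation of \cite{AC,Ald} is replaced by an arithmetic mean. Moreover, the largest admissible radius $r\leq1/2$ of a ball $U$ centered at the identity is comparable to $(1+\Lambda(\spt\mu_0))^{-1/2}$; see Remark \ref{rem_radius}.

Slender sets have Hausdorff dimension less than $n$, and every value in $[0,n)$ occurs (Proposition \ref{prop_examples}). In the plane we can describe them completely.

\begin{theorem}\label{th_plane}
For a non-empty closed set $E\subseteq\R^2$ the following are equivalent.
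\begin{enumerate}
\item $E$ is slender.
\item There is a Lipschitz vector field $F:\R^2\to\R^2$ that vanishes on $E$ and satisfies $\dive F=1$ almost everywhere.
\item There is $c\in(0,1]$ such that every point of $\R^2$ is the initial point of a $1$-Lipschitz curve $\alpha:[0,\infty)\to\R^2$ with $\dist(\alpha(t),E)\geq ct$ for all $t\geq0$.
\end{enumerate}
\end{theorem}

Condition (iii) says that $\R^2\setminus E$ is a dense John domain with center at infinity. It holds for Lipschitz graphs and for proper arcs of a circle. It fails if $E$ contains a Jordan curve, or two arcs forming a cusp. For instance, every measure whose support is a proper arc of the unit circle generates a locally closed family. Among the measures whose support is the whole circle, only the uniform one does.

Since slender sets are Lebesgue null, the assertion of \cite{AE} fails for almost every pair of matrices whenever the absolutely continuous generator is not elliptical. Our last result concerns the exceptional pairs.

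\begin{theorem}\label{th_ac}
Let $\mu_0\in\Pp(\Rn)$ be absolutely continuous. If a geodesic is contained in $\LS(\mu_0)$, then the optimal map between its endpoints is affine. If only finitely many affine maps preserve $\mu_0$, then the geodesic from $(f_{A_0,m_0})_\#\mu_0$ to $(f_{A_1,m_1})_\#\mu_0$ is contained in $\LS(\mu_0)$ if and only if $A_0A_1=A_1A_0$.
\end{theorem}

The second statement applies to the generator supported on three discs in \cite{Ald}. It also applies to the uniform measure on a cube, which serves as a test case in \cite{Kor}.

Barycenters are known to be averages of maps when the maps and their transitions are gradients of convex functions \cite{BLL}. This covers commuting scatter matrices, and our proof of closure adapts the duality argument of \cite{AC,BLL}. The local optimality of finitely supported couplings is also known; see \cite{CSS}. Distances between elliptical measures are studied in \cite{Gel,AR}, bounds for general affine images in \cite{HK}, and the induced Riemannian metric on affine models with smooth densities in \cite{AM}. To our knowledge, the local question above has not been considered.

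By Lemma \ref{lem_gradient} below, slender sets are those on which every linear vector field is the gradient of a $C^{1,1}$ function. Functions with a prescribed gradient of this kind were studied by Balogh \cite{Bal}, in connection with characteristic points of hypersurfaces in Heisenberg groups. The dimension statements in Proposition \ref{prop_examples} follow the corresponding results of that paper. In this language, Theorem \ref{th_plane} identifies the closed sets contained in the projection of the characteristic set of an entire $C^{1,1}$ graph in the first Heisenberg group. The link between John domains and the divergence equation is due to \cite{ADM}; see also \cite{JKK}. In those works the John condition is deduced, under a separation hypothesis, from solvability for all $L^p$ data with zero mean.

\medskip
\textbf{Structure of the paper.} Section \ref{sec_notation} contains the notation and two lemmas on $C^{1,1}$ potentials. Section \ref{sec_examples} gives examples of slender sets. Theorems \ref{th_main}, \ref{th_plane} and \ref{th_ac} are proved in Sections \ref{sec_main}, \ref{sec_plane} and \ref{sec_ac}, respectively.

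\section{Notation and preliminaries}\label{sec_notation}

We write $x\otimes y:=xy^t$, $M:M':=\operatorname{tr}(M^tM')$ and $|M|^2:=M:M$. The operator norm is $\|M\|$. The symmetric and antisymmetric parts of $M$ are $\sym M$ and $\skw M$, and $\Sym$ is the space of symmetric matrices. By $C^{1,1}$ we mean the functions on $\Rn$ with globally Lipschitz gradient.

Let $\Pi(\mu_1,\dots,\mu_N)$ be the set of couplings, and let $\bb_\bl(x_1,\dots,x_N):=\sum_j\lambda_jx_j$. We use the multi-marginal description of barycenters from \cite{AC}; see also \cite[Theorem 3]{Ald}. After expanding the quadratic cost, it reads as follows.

\begin{theorem}[Agueh--Carlier]\label{th_AC}
The elements of $\Bary_\bl(\mu_1,\dots,\mu_N)$ are exactly the measures $(\bb_\bl)_\#\gamma$, where $\gamma$ maximizes $\int|\bb_\bl|^2\,d\gamma$ over $\Pi(\mu_1,\dots,\mu_N)$.
\end{theorem}

Geodesics are parametrized on $[0,1]$ with constant speed. They are the curves $\nu_t=((1-t)x+ty)_\#\gamma$, where $\gamma$ is an optimal plan \cite[Theorem 7.2.2]{AGS}. The support of an optimal plan is \emph{cyclically monotone}: $\sum_i\langle y_i,x_{i+1}-x_i\rangle\leq0$ for every finite cycle of its points $(x_i,y_i)$.

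Translating each $\mu_j$ by $m_j$ translates the barycenters by $m_\bl$ \cite[Lemma 4]{Ald}, and geodesics behave in the same way. Barycenters of centered measures are centered. We may therefore assume in all proofs that $\mu_0$ is centered, and consider only the centered elements $A_\#\mu_0$ of $\LS(\mu_0)$.

Put $\Sigma:=\cov(\mu_0)$, so that $\cov(A_\#\mu_0)=A\Sigma A$. The map $A\mapsto A\Sigma A$ is a real-analytic diffeomorphism of $\Symp$, with inverse
\begin{equation}\label{eq_inverse}
C\mapsto\Sigma^{-1/2}(\Sigma^{1/2}C\Sigma^{1/2})^{1/2}\Sigma^{-1/2}.
\end{equation}
The covariance along a geodesic is a polynomial of degree at most two in $t$. Hence, if $\nu_t=(A_t)_\#\mu_0$ is a geodesic, then $t\mapsto A_t$ is real-analytic.

The first lemma is a standard fact of convex analysis.

\begin{lemma}\label{lem_midpoint}
If $\Gamma\subseteq\Rn\times\Rn$ is cyclically monotone, there is $\psi\in C^{1,1}$ with $\Lip(\nabla\psi)\leq2$ and $\nabla\psi(\frac{x+y}2)=y-x$ for all $(x,y)\in\Gamma$. In particular, every geodesic satisfies
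\begin{equation}\label{eq_geodesic}
\nu_{1/2+s}=(\mathrm{id}+s\nabla\psi)_\#\nu_{1/2},\qquad |s|\leq\tfrac12,
\end{equation}
for some such $\psi$.
\end{lemma}

\begin{proof}
By \cite[Theorem 24.8]{Roc}, $\Gamma\subseteq\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$. The function $h:=\frac14|\cdot|^2+\frac12\varphi$ is $\frac12$-strongly convex. Its conjugate $h^*$ is therefore $C^{1,1}$, with $0\leq D^2h^*\leq2\,\Id$. For $(x,y)\in\Gamma$ we have $\frac{x+y}2\in\partial h(x)$, that is, $\nabla h^*(\frac{x+y}2)=x$. Take $\psi:=|\cdot|^2-2h^*$.
\end{proof}

Let $\bx$ be a polygon with sides $d_i:=x_{i+1}-x_i$. Splitting a matrix $M$ into its symmetric and antisymmetric parts gives
\begin{equation}\label{eq_polygon}
\sum_i\langle Mx_i,d_i\rangle=-M:\ba(\bx)-\frac12\sum_i\langle Md_i,d_i\rangle .
\end{equation}
Reversing $\bx$ changes the sign of $\ba(\bx)$. Thus $\{(Ax,Bx):x\in E\}$ is cyclically monotone if and only if $M:=A^tB$ satisfies
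\begin{equation}\label{eq_cm}
|M:\ba(\bx)|\leq\frac12\sum_i\langle Md_i,d_i\rangle\quad\text{for every polygon $\bx$ in $E$.}
\end{equation}

Denote by $\mathcal G(E)$ the linear space of matrices $M$ for which some $u\in C^{1,1}$ satisfies $\nabla u(x)=Mx$ for all $x\in E$. It always contains $\Sym$.

\begin{lemma}\label{lem_gradient}
A set $E$ is slender if and only if $\mathcal G(E)$ contains all matrices. In that case there is a linear map $J\mapsto u_J$, from antisymmetric matrices to $C^{1,1}$, such that
\[
\nabla u_J(x)=Jx\ \text{ on }E,\qquad \Lip(\nabla u_J)\leq 8n(1+\Lambda(E))|J|.
\]
\end{lemma}

\begin{proof}
Let $J$ be antisymmetric and suppose that $\nabla u(x)=Jx$ on $E$. Along a polygon in $E$,
\[
|u(x_{i+1})-u(x_i)-\langle Jx_i,d_i\rangle|\leq\tfrac12\Lip(\nabla u)|d_i|^2 .
\]
Summing and using \eqref{eq_polygon}, we get $|J:\ba(\bx)|\leq\frac12\Lip(\nabla u)\bq(\bx)$. If this holds for a basis of antisymmetric matrices, $E$ is slender.

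Conversely, let $E$ be slender, let $J$ be antisymmetric with $|J|=1$, and put $\eps:=(8+8\Lambda(E))^{-1}$. For $A=\Id-\eps J$ and $B=\Id+\eps J$ we have $A^tB=\Id+2\eps J+\eps^2J^2$. The left-hand side of \eqref{eq_cm} is at most $\frac14\bq(\bx)$, and the right-hand side is at least $\frac12(1-\eps^2)\bq(\bx)$. Lemma \ref{lem_midpoint} then gives $\psi$ with $\nabla\psi(x)=2\eps Jx$ on $E$. Set $u_J:=\psi/(2\eps)$ for $J$ in an orthonormal basis, and extend linearly.
\end{proof}

Finally, $\ba$ is invariant under translations and $\ba(T\bx)=T\ba(\bx)T^t$. Slenderness is therefore affinely invariant, and for every invertible matrix $T$,
\begin{equation}\label{eq_affine}
\Lambda(TE)\leq\|T\|^2\|T^{-1}\|^2\Lambda(E).
\end{equation}

\section{Examples of slender sets}\label{sec_examples}

Finite sets are slender, because on such a set $|x\wedge y|\leq C|x-y|^2$ for some constant $C$. Here are further examples and obstructions.

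\begin{proposition}\label{prop_examples}
Let $n\geq2$.
\begin{enumerate}
\item Every slender subset of $\Rn$ is porous, and so has Hausdorff dimension less than $n$.
\item For $0<\tau<1/2$, let $K_\tau\subseteq[0,1]$ be the central Cantor set with ratio $\tau$. The set $(K_\tau)^n$, of dimension $n\log2/\log(1/\tau)$, is slender.
\item A smoothly embedded closed curve is slender if and only if $\oint z\wedge dz=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $m$ be a positive integer, and suppose that every point of a ball of radius $2r$ is at distance less than $r/m$ from $E$. Take a square of side $r$ in the ball. Let $\mathbf y$ be the polygon obtained by dividing each of its sides into $m$ equal parts, and choose $x_i=y_i+\eta_i\in E$ with $|\eta_i|\leq r/m$. Then $\bq(\bx)\leq36r^2/m$ and $|\ba(\mathbf y)|=\sqrt2\,r^2$, while
\[
\ba(\bx)-\ba(\mathbf y)=\frac12\sum_i\big(\eta_i\wedge(y_{i+1}-y_{i-1})+\eta_i\wedge\eta_{i+1}\big)=O(r^2/m).
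\]
Hence $m\leq C(1+\Lambda(E))$ for an absolute constant $C$. Consequently every ball contains a ball of comparable radius that misses $E$. This is porosity, and it implies the dimension bound \cite[Theorem 5.2]{Luu}.

For (ii) and (iii) we use the following criterion. Suppose there is a matrix-valued function $V$ on $E$ such that any $x,y\in E$ are joined by a curve $\sigma$ in $\Rn$, of length at most $C|x-y|$, with $\int_\sigma z\wedge dz=V(y)-V(x)$. Then
\[
|V(y)-V(x)-x\wedge y|=\Big|\int_\sigma(z-x)\wedge dz\Big|\leq2C^2|x-y|^2 .
\]
Summing over the sides of a polygon shows that $E$ is slender.

(ii) Join the center of $[0,1]^n$ to $x\in(K_\tau)^n$ by the broken line through the centers of the successive construction cubes containing $x$. Let $V(x)$ be the integral of $z\wedge dz$ along this line. If $k$ is the last generation in which $x$ and $y$ share a cube, then $|x-y|\geq(1-2\tau)\tau^k$. The two lines agree up to the center of that cube, and their remaining parts have length $O(\tau^k)$. These parts form the required curve $\sigma$.

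(iii) If the integral vanishes, let $V$ be a primitive of $z\wedge dz$ along the curve, and let $\sigma$ be the shorter arc from $x$ to $y$. If it does not, inscribed polygons with vanishing mesh satisfy $\bq\to0$ and $\ba\to\frac12\oint z\wedge dz\neq0$.
\end{proof}

For example, let $t$ be uniformly distributed on $[0,2\pi]$. The law of $\sqrt2\,(\cos t,\sin2t,\sin3t)$ is a normalized generator in $\R^3$, whose support is an embedded closed curve. It is slender by (iii), since the three frequencies are distinct. If $\sin 2t$ is replaced by $\sin2t+\delta\sin t$ with small $\delta\neq0$, the curve is no longer slender. Thus, in contrast with Theorem \ref{th_plane}, no bi-Lipschitz invariant condition describes slender sets when $n\geq3$.

\section{Proof of Theorem \ref{th_main}}\label{sec_main}

We begin with the construction of barycenters.

\begin{lemma}\label{lem_closure}
Suppose that $E:=\spt\mu_0$ is slender, and let $A_*\in\Symp$. If $U$ is a sufficiently small ball centered at $A_*$, then
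\[
\Bary_\bl\big((A_1)_\#\mu_0,\dots,(A_N)_\#\mu_0\big)=\{(A_\bl)_\#\mu_0\}
\]
for all $N$, all weights $\bl$ and all $A_1,\dots,A_N\in U$.
\end{lemma}

\begin{proof}
We may assume that all weights are positive. Note that $A_\bl\in U$. Put $T_j:=A_jA_\bl^{-1}$, so that $\sum_j\lambda_jT_j=\Id$. Let $J\mapsto u_J$ be given by Lemma \ref{lem_gradient} for the set $A_\bl E$, and define
\[
\varphi_j(y):=\tfrac12\langle T_jy,y\rangle+u_{\skw T_j}(y).
\]
Then
\begin{equation}\label{eq_potentials}
\sum_j\lambda_j\varphi_j(y)=\tfrac12|y|^2\ \text{ on }\Rn,\qquad\nabla\varphi_j(A_\bl x)=A_jx\ \text{ on }E.
\end{equation}
As $U$ shrinks, $T_j\to\Id$ uniformly, while $\Lambda(A_\bl E)$ stays bounded by \eqref{eq_affine}. We can therefore choose $U$, independently of $N$ and $\bl$, so that every $\varphi_j$ is strongly convex. The conjugates $\varphi_j^*$ are then $C^{1,1}$.

Let $b:=\bb_\bl(x_1,\dots,x_N)$. Fenchel's inequality and \eqref{eq_potentials} give
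\[
|b|^2=\sum_j\lambda_j\langle x_j,b\rangle\leq\tfrac12|b|^2+\sum_j\lambda_j\varphi_j^*(x_j),
\]
with equality if and only if $x_j=\nabla\varphi_j(b)$ for all $j$. Hence, with $\mu_j:=(A_j)_\#\mu_0$, every $\gamma\in\Pi(\mu_1,\dots,\mu_N)$ satisfies
\[
\int|\bb_\bl|^2\,d\gamma\leq2\sum_j\lambda_j\int\varphi_j^*\,d\mu_j .
\]
By \eqref{eq_potentials}, equality holds for the image of $\mu_0$ under $x\mapsto(A_1x,\dots,A_Nx)$. It therefore holds for every maximizer $\gamma$. It follows that $\bb_\bl=\nabla\varphi_1^*(x_1)$ $\gamma$-almost everywhere, and so
\[
(\bb_\bl)_\#\gamma=(\nabla\varphi_1^*)_\#\mu_1=(A_\bl)_\#\mu_0 .
\]
Theorem \ref{th_AC} concludes the proof.
\end{proof}

For the converse we use the decomposition of vector fields into gradients and divergence-free fields, as in \cite[Chapter 8]{AGS}. We pull all fields back to the generator. Everything then depends analytically on the scatter matrix, however singular $\mu_0$ is.

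Let $\mathcal N$ be the orthogonal complement of $\{\nabla u:u\in C^{1,1}\}$ in $L^2(\mu_0;\Rn)$, and let $P$ be the orthogonal projection onto $\mathcal N$. We write $Mx$ for the field $x\mapsto Mx$. Note that $P(Mx)=0$ when $M$ is symmetric. For $(A,H)\in\Symp\times\Sym$, define $w=w(A,H)\in\mathcal N$ by
\begin{equation}\label{eq_w}
P(A^2w)=P(AHx).
\end{equation}
The operator $w\mapsto P(A^2w)$ on $\mathcal N$ is bounded and coercive, and it depends polynomially on $A$. Thus $w(A,H)$ is well defined, and it is real-analytic with values in $L^2(\mu_0;\Rn)$.

Next, define $Z=Z(A,H)\in\Sym$ by
\begin{equation}\label{eq_Z}
\sym(A^{-1}Z\Sigma)=\sym\int w\otimes(w-2A^{-1}Hx)\,d\mu_0 .
\end{equation}
Multiplying the left-hand side by $A$ on both sides gives $\sym(Z\Sigma A)$. This is half the differential of the diffeomorphism $A\mapsto A\Sigma A$, applied to $Z$. Hence $Z(A,H)$ is also well defined and real-analytic.

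Let $\mathcal T$ be the space of $C^2$ functions with bounded Hessian. For $g\in\mathcal T$, set
\[
\Delta_g(A,H):=\int\big\langle D^2g\,w,\,w-2A^{-1}Hx\big\rangle\,d\mu_0-\int\langle\nabla g,A^{-1}Zx\rangle\,d\mu_0 ,
\]
with $w=w(A,H)$ and $Z=Z(A,H)$. This is a real-analytic function on $\Symp\times\Sym$.

\begin{lemma}\label{lem_equation}
Let $\nu_t=(A_t)_\#\mu_0$ be a geodesic, with $A_t\in\Symp$. Put $A:=A_{1/2}$ and $H:=\dot A_{1/2}$. Then:
\begin{enumerate}[label={\normalfont(\alph*)}]
\item for $\psi$ as in \eqref{eq_geodesic}, $\nabla(\psi\circ A)=AHx-A^2w(A,H)$ holds $\mu_0$-almost everywhere;
\item $\ddot A_{1/2}=Z(A,H)$, and $\Delta_g(A,H)=0$ for every $g\in\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v(x):=A^{-1}\nabla\psi(Ax)$. By \eqref{eq_geodesic}, for every $g\in C^{1,1}$,
\begin{equation}\label{eq_test}
\int g(A^{-1}A_{1/2+s}x)\,d\mu_0=\int g(x+sv(x))\,d\mu_0 .
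\end{equation}
The derivatives in $s$ taken below are bounded by $C(1+|x|^2)$, so we may differentiate under the integrals.

The first derivative of \eqref{eq_test} at $s=0$ shows that $w:=A^{-1}Hx-v$ belongs to $\mathcal N$. Moreover, $AHx-A^2w=A^2v=\nabla(\psi\circ A)$ is orthogonal to $\mathcal N$. Hence $w=w(A,H)$, which proves (a).

For $g\in\mathcal T$, the second derivative at $s=0$ gives
\[
\int\langle D^2g\,A^{-1}Hx,A^{-1}Hx\rangle\,d\mu_0+\int\langle\nabla g,A^{-1}\ddot A_{1/2}x\rangle\,d\mu_0=\int\langle D^2g\,v,v\rangle\,d\mu_0 .
\]
After substituting $v=A^{-1}Hx-w$, this is the equation $\Delta_g=0$ with $\ddot A_{1/2}$ in place of $Z$. Letting $g$ range over the quadratic forms, we see that $\ddot A_{1/2}$ solves \eqref{eq_Z}. This proves (b).
\end{proof}

\begin{lemma}\label{lem_dichotomy}
Suppose that $\Delta_g$ vanishes identically for every $g\in\mathcal T$. Then either $\mu_0$ is elliptical, or $P(Mx)=0$ for every matrix $M$.
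\end{lemma}

\begin{proof}
For antisymmetric $J$, put
\[
w_J:=P(Jx),\qquad K_J:=\int w_J\otimes x\,d\mu_0 .
\]
For every matrix $M$ we have $M:K_J=\int\langle w_J,Mx\rangle\,d\mu_0$. Hence $K_J$ is antisymmetric, and $J:K_J=\int|w_J|^2\,d\mu_0$. For $H\in\Sym$, let $L=L(J,H)$ be the unique symmetric solution of
\begin{equation}\label{eq_L}
L\Sigma+\Sigma L=K_JH-HK_J .
\end{equation}
It is bilinear in $(J,H)$. We claim that, for all $J$ and $H$,
\begin{equation}\label{eq_key}
\int\langle D^2g\,w_J,Hx\rangle\,d\mu_0=\int\langle\nabla g,L(J,H)x\rangle\,d\mu_0\qquad\forall g\in\mathcal T .
\end{equation}

Fix $S,H\in\Sym$, and let $A=\Id+\eps S$ and $J=\skw(SH)$. By \eqref{eq_w} and \eqref{eq_Z}, $w(\Id,H)=0$ and $Z(\Id,H)=0$. Expanding the same equations to first order gives
\[
w(A,H)=\eps w_J+O(\eps^2),\qquad Z(A,H)=-2\eps L(J,H)+O(\eps^2).
\]
The term of order $\eps$ in $\Delta_g(A,H)=0$ is then \eqref{eq_key}, for this $J$. In an orthonormal eigenbasis of $H$, with eigenvalues $h_k$, we have $J_{kl}=\frac12S_{kl}(h_l-h_k)$. If the eigenvalues are distinct, every antisymmetric $J$ arises in this way. Such matrices $H$ are dense, so the claim follows by continuity.

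Now suppose that $P(Mx)\neq0$ for some $M$. Fix $J:=\skw M$. Then $w_J\neq0$, and so $K:=K_J\neq0$. Let $\chi(\xi):=\int e^{i\langle\xi,x\rangle}\,d\mu_0$, a function of class $C^2$. For $\xi\neq0$, consider the subspace
\[
V_\xi:=\{L(J,H)\xi:\ H\in\Sym,\ H\xi=0\}.
\]
Apply \eqref{eq_key} to the real and imaginary parts of $g(x)=e^{i\langle\xi,x\rangle}$. Since $D^2g=-g\,\xi\otimes\xi$, the left-hand side vanishes when $H\xi=0$. The right-hand side is the derivative of $\chi$ at $\xi$ in the direction $L(J,H)\xi$. Therefore
\begin{equation}\label{eq_dchi}
d\chi(\xi)\ \text{vanishes on }V_\xi .
\end{equation}

We show that $V_\xi=(\Sigma\xi)^\perp$ for a dense set of $\xi$. If $H\xi=0$, then \eqref{eq_L} gives
\[
2\langle L\xi,\Sigma\xi\rangle=\langle(KH-HK)\xi,\xi\rangle=0 .
\]
Thus $V_\xi\subseteq(\Sigma\xi)^\perp$. With $\pi_\xi:=|\xi|^2\Id-\xi\otimes\xi$, the space $V_\xi$ is the range of the linear map
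\[
\Sym\ni S\mapsto L(J,\pi_\xi S\pi_\xi)\xi ,
\]
whose coefficients are polynomials in $\xi$. It suffices to find one $\xi$ with $\dim V_\xi=n-1$, since then some minor of order $n-1$ is a non-zero polynomial.

As $K\neq0$, there is an eigenvector $\xi$ of $\Sigma$, with eigenvalue $\sigma>0$, such that $K\xi\neq0$. For $H\xi=0$, equation \eqref{eq_L} gives
\[
(\Sigma+\sigma\Id)L\xi=-HK\xi .
\]
The vector $K\xi$ is non-zero and orthogonal to $\xi$. Hence $HK\xi$ takes every value in $\xi^\perp$ as $H$ ranges over the symmetric matrices with $H\xi=0$. So $\dim V_\xi=n-1$, as required.

By \eqref{eq_dchi} and continuity, $d\chi(\xi)$ vanishes on $(\Sigma\xi)^\perp$ for every $\xi\neq0$. The ellipsoids $\{\langle\Sigma\xi,\xi\rangle=r\}$ are connected because $n\geq2$, so $\chi$ is constant on each of them. This means that $(\Sigma^{-1/2})_\#\mu_0$ is radially symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
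(iv)$\Rightarrow$(i). Lemma \ref{lem_closure} settles the slender case, together with the last assertion of the theorem. Suppose that $\mu_0$ is an invertible affine image of a radially symmetric measure $\rho$. Such images are determined by their mean and covariance, so \eqref{eq_inverse} gives $\LS(\mu_0)=\LS(\rho)$. This family is closed under barycenters by \cite[Theorem 2]{Ald}.

\smallskip
(i)$\Rightarrow$(ii) is clear.

\smallskip
(ii)$\Rightarrow$(iii). Fix $A_*\in U$ and a compact neighborhood $U'\subseteq U$ of $A_*$, and let $\mu_*:=(A_*)_\#\mu_0$. The covariance is $W_2$-continuous. By \eqref{eq_inverse}, there is therefore $\delta>0$ such that $C\in U'$ whenever $C\in\Symp$ and $W_2(C_\#\mu_0,\mu_*)<3\delta$.

Consider the non-empty open set of pairs $(A,B)$ for which $A_\#\mu_0$ and $B_\#\mu_0$ are at distance less than $\delta$ from $\mu_*$. For such a pair, choose successive midpoints in $\LS(\mu_0)$. Each of them is at distance less than $2\delta$ from $A_\#\mu_0$, so its matrix lies in $U'$ and the construction can continue. We obtain a geodesic defined at dyadic times, with values in the compact set $\{C_\#\mu_0:C\in U'\}$. It extends to a geodesic contained in that set.

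\smallskip
(iii)$\Rightarrow$(iv). Let $\mathcal S\subseteq\Symp\times\Sym$ be the set of pairs $(A_{1/2},\dot A_{1/2})$ arising from geodesics $\nu_t=(A_t)_\#\mu_0$. The covariance of $\nu_t$ equals its Taylor polynomial of degree two. By Lemma \ref{lem_equation}(b),
\[
\cov(\nu_{1/2+s})=A\Sigma A+2s\sym(H\Sigma A)+s^2\big(H\Sigma H+\sym(Z(A,H)\Sigma A)\big).
\]
Taking $s=\pm\frac12$, we see that $(A_0\Sigma A_0,A_1\Sigma A_1)$ is the image of $(A,H)\in\mathcal S$ under a fixed smooth map $\Symp\times\Sym\to\Sym\times\Sym$. Smooth maps between spaces of equal dimension send null sets to null sets. Hence (iii) and \eqref{eq_inverse} imply that $\mathcal S$ is not null.

Each $\Delta_g$ is real-analytic on the connected set $\Symp\times\Sym$ and vanishes on $\mathcal S$. It therefore vanishes identically. Suppose that $\mu_0$ is not elliptical. By Lemma \ref{lem_dichotomy} and \eqref{eq_w}, $w(A,H)=0$ for all $(A,H)$. Lemma \ref{lem_equation}(a) and continuity now give
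\[
AH\in\mathcal G(\spt\mu_0)\qquad\forall(A,H)\in\mathcal S .
\]
Let $\ell$ be a linear functional vanishing on $\mathcal G(\spt\mu_0)$. The polynomial $(A,H)\mapsto\ell(AH)$ vanishes on $\mathcal S$, and hence on $\Sym\times\Sym$. Products of two symmetric matrices span all matrices, so $\ell=0$. By Lemma \ref{lem_gradient}, $\spt\mu_0$ is slender.
\end{proof}

\begin{remark}\label{rem_radius}
Let $E=\spt\mu_0$ be slender. Let $r_0$ be the supremum of the radii $r\leq1/2$ for which \eqref{eq_local} holds with $U=\{A:|A-\Id|<r\}$. The arguments above show that
\[
c_n(1+\Lambda(E))^{-1/2}\leq r_0\leq C_n(1+\Lambda(E))^{-1/2},
\]
with positive constants depending only on $n$.

For the lower bound, return to the proof of Lemma \ref{lem_closure}. There $\Lambda(A_\bl E)\leq9\Lambda(E)$ and $\sym T_j=\Id+O(r)$. Moreover, $2\skw T_j$ is the commutator of $A_j-\Id$ and $A_\bl^{-1}-\Id$, so it is $O(r^2)$. Thus $\varphi_j$ is strongly convex as soon as $(1+\Lambda(E))r^2$ is small.

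For the upper bound, let $r<r_0$ and $A_0,A_1\in U$. Any geodesic from $(A_0)_\#\mu_0$ to $(A_1)_\#\mu_0$ is contained in $\LS(\mu_0)$. By Lemma \ref{lem_gradient} we have $w\equiv0$, so Lemma \ref{lem_equation}(a) gives $\nabla\psi(Ax)=Hx$ on $E$. Hence $A_{1/2+s}=A+sH$ for small $s$, and by analyticity for all $|s|\leq\frac12$. The optimal plan is therefore the image of $\mu_0$ under $x\mapsto(A_0x,A_1x)$, and \eqref{eq_cm} holds for $M=A_0A_1$. For $k\neq l$, choose
\[
A_0=\Id+\tfrac r2\,e_k\otimes e_k,\qquad A_1=\Id+\tfrac r2\,(e_k\otimes e_l+e_l\otimes e_k).
\]
Then \eqref{eq_cm} yields $\frac{r^2}4|\ba(\bx)_{kl}|\leq\bq(\bx)$, and so $\Lambda(E)\leq4n/r^2$.
\end{remark}

\section{Proof of Theorem \ref{th_plane}}\label{sec_plane}

Write $d(x):=\dist(x,E)$, and let $J$ be the rotation by $\pi/2$.

\begin{proof}[Proof of Theorem \ref{th_plane}]
(i)$\Rightarrow$(ii). Take $u_J$ from Lemma \ref{lem_gradient} and set $F(x):=\frac12(x+J\nabla u_J(x))$. This field is Lipschitz, and it vanishes on $E$ because $J^2=-\mathbf 1_2$. Since $\dive(J\nabla u_J)=0$, its divergence is one.

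\smallskip
(ii)$\Rightarrow$(iii). Let $L:=\Lip(F)$, so that $|F|\leq Ld$, and let $\Phi_t$ be the flow of $F$. For every compact set $D$, the area of $\Phi_t(D)$ is at least $e^t$ times that of $D$. Indeed, the mollifications of $F$ have divergence one, so their flows multiply areas by $e^t$, and these flows converge to $\Phi_t$ uniformly on $D$.

Fix $T>0$ with $e^T>(1+4LT)^2$. Let $x\notin E$ and $r:=d(x)$, and let $D$ be the closed disc of radius $r/2$ centered at $x$. On $D$ we have $r/2\leq d\leq3r/2$. Suppose that $d(\Phi_t(y))<2r$ for all $y\in D$ and $t\in[0,T]$. Then $\Phi_T(D)$ lies in the disc of radius $\frac r2(1+4LT)$ centered at $x$, which contradicts the choice of $T$.

Hence the trajectory of some $y\in D$ reaches $\{d=2r\}$ by time $T$. Follow the segment from $x$ to $y$, and then this trajectory until it first reaches $\{d=2r\}$. The resulting path has length between $r$ and $\kappa r$, where $\kappa:=\frac12+2LT$. Since $|\frac{d}{dt}d(\Phi_t(y))|\leq L\,d(\Phi_t(y))$ for almost every $t$, along the path we have $d\geq\delta r$, where $\delta:=\frac12e^{-LT}$.

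Repeat the construction from the endpoint of the path, and so on. Parametrize the concatenation $\alpha$ by arc length; it is defined on $[0,\infty)$. If $\alpha(t)$ lies on the piece that starts at distance $2^kr$ from $E$, then
\[
t\leq\kappa2^{k+1}r\qquad\text{and}\qquad d(\alpha(t))\geq\delta2^kr .
\]
This proves (iii) for $x\notin E$, with $c=\delta/(2\kappa)$. By (ii), $E$ has empty interior, so the case $x\in E$ follows from the Arzel\`a--Ascoli theorem.

\smallskip
(iii)$\Rightarrow$(i). Identify $\R^2$ with the complex plane. Let $\bx$ be a polygon in $E$. We may assume that its side lengths $\ell_i:=|x_{i+1}-x_i|$ are positive. Let $W(z)$ be its winding number around $z$. By Green's formula, $|\ba(\bx)|=\sqrt2\,|\int_{\R^2}W|$.

Fix a point $z$ that lies on no side, and let $\alpha$ be the curve given by (iii) with $\alpha(0)=z$. It avoids the vertices and tends to infinity. Let $\theta_i(t)$ be the continuous argument of
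\[
\frac{x_{i+1}-\alpha(t)}{x_i-\alpha(t)}
\]
with $|\theta_i(0)|<\pi$. The product of these quotients is $1$, so $\sum_i\theta_i(t)$ is constant, equal to $2\pi W(z)$. Each quotient tends to $1$ as $t\to\infty$. Hence $\theta_i(t)\to2\pi k_i$ for some integer $k_i$, and $W(z)=\sum_ik_i$.

Put $\rho_i(z):=\min\{|z-x_i|,|z-x_{i+1}|\}$. If $\alpha$ misses the $i$-th side, the quotient is never a negative real number, and so $k_i=0$. If $\alpha(t)$ lies on that side, then $ct\leq\ell_i/2$, whence
\[
\rho_i\leq t+\ell_i/2\leq\ell_i/c .
\]
For every $t$, the distance from $\alpha(t)$ to either endpoint of the side is at least
\[
\max\{ct,\rho_i-t\}\geq c(t+\rho_i)/3 .
\]
Therefore, when $k_i\neq0$,
\[
2\pi|k_i|\leq\pi+\int_0^\infty\frac{\ell_i\,dt}{|\alpha(t)-x_i|\,|\alpha(t)-x_{i+1}|}\leq\pi+\frac{9\ell_i}{c^2\rho_i}\leq\frac{4\pi\ell_i}{c^2\rho_i}.
\]
Summing over $i$ and integrating in $z$, we conclude that
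\[
\int_{\R^2}|W|\leq\sum_i\frac{2\ell_i}{c^2}\int_{\{\rho_i\leq\ell_i/c\}}\frac1{\rho_i}\leq\frac{8\pi}{c^3}\sum_i\ell_i^2=\frac{8\pi}{c^3}\,\bq(\bx).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th_ac}}\label{sec_ac}

\begin{lemma}\label{lem_roots}
Let $C\in\Symp$, let $R$ be symmetric and positive semidefinite, and let $K$ be a real matrix. If the polynomial
\[
q(z):=\det\big((z\Id+K)C(z\Id+K)^t+R\big)
\]
has only real roots, then $R=0$.
\end{lemma}

\begin{proof}
The degree of $q$ is $2n$. By the Cauchy--Binet formula, $q$ is the sum of the squares of the minors of order $n$ of the $n\times2n$ matrix
\[
\big[\,(z\Id+K)C^{1/2}\ \big|\ R^{1/2}\,\big].
\]
These minors are real polynomials. Thus each real root of $q$ has even multiplicity $2k$, and every minor vanishes there to order at least $k$. It follows that every minor is divisible by a polynomial of degree $n$. The minors that use a column of $R^{1/2}$ have degree less than $n$, so they vanish identically. Choose a real $z$ for which $z\Id+K$ is invertible. Cramer's rule then shows that every column of $R^{1/2}$ is zero.
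\end{proof}

We now compare the covariance along a geodesic with the Jacobian of the transport, computed as in McCann's proof of the displacement convexity of entropy \cite{McC}.

\begin{proof}[Proof of Theorem \ref{th_ac}]
Let $\nu_t=(A_t)_\#\mu_0$ be a geodesic. Put $A:=A_{1/2}$ and $\nu:=\nu_{1/2}$, let $\rho$ be the density of $\nu$, and take $\psi$ as in \eqref{eq_geodesic}. The Hessian of $\psi$ exists almost everywhere and is symmetric, with eigenvalues $\kappa_1,\dots,\kappa_n\in[-2,2]$.

For $|s|<\frac12$, the map $T_s:=\mathrm{id}+s\nabla\psi$ is bi-Lipschitz. We have $(T_s)_\#\nu=(B_s)_\#\nu$, where $B_s:=A_{1/2+s}A^{-1}$. Hence $G_s:=B_s^{-1}\circ T_s$ preserves $\nu$, and the change of variables formula gives
\begin{equation}\label{eq_jacobian}
\log\rho-\log\rho\circ G_s=\sum_k\log(1+s\kappa_k)-\log\det B_s\qquad\nu\text{-almost everywhere.}
\end{equation}
The right-hand side is bounded. Let $h_j$ be the truncation of $\log\rho$ at the levels $\pm j$. Then $\int(h_j-h_j\circ G_s)\,d\nu=0$, and the integrands are uniformly bounded by \eqref{eq_jacobian}. By dominated convergence, both sides of \eqref{eq_jacobian} have zero integral with respect to $\nu$.

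Consider the polynomial $p(s):=\det\int T_s\otimes T_s\,d\nu$. For $|s|<\frac12$ it equals $(\det B_s)^2p(0)$. Integrating \eqref{eq_jacobian} and differentiating in $s$, we obtain
\[
\frac{p'(s)}{p(s)}=2\int\sum_k\frac{\kappa_k}{1+s\kappa_k}\,d\nu,\qquad|s|<\tfrac12 .
\]
The right-hand side is holomorphic in the complex plane outside $\{s\in\R:|s|\geq\frac12\}$. Therefore $p$ has only real roots.

Write $\nabla\psi(x)=Kx+\eta(x)$, with the matrix $K$ chosen so that $\int\eta\otimes x\,d\nu=0$. Put $C:=\cov(\nu)$ and $R:=\int\eta\otimes\eta\,d\nu$. Then
\[
p(s)=\det\big((\Id+sK)C(\Id+sK)^t+s^2R\big).
\]
Lemma \ref{lem_roots}, applied to $q(z)=z^{2n}p(1/z)$, gives $R=0$. Thus $\nabla\psi(x)=Kx$ for $\nu$-almost every $x$. The set where this holds has positive Lebesgue measure, and $D^2\psi=K$ almost everywhere on it. Hence $K$ is symmetric.

The optimal plan is the image of $\nu$ under $x\mapsto((\Id-\frac12K)x,(\Id+\frac12K)x)$. Both matrices are invertible, since the endpoints of the geodesic are absolutely continuous. This proves the first statement.

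Suppose now that only finitely many affine maps preserve $\mu_0$. The matrix $A_{1/2+s}^{-1}(\Id+sK)A$ preserves $\mu_0$, depends continuously on $s$, and equals $\Id$ at $s=0$. It is therefore constant, that is,
\[
A_{1/2+s}=(\Id+sK)A,\qquad|s|\leq\tfrac12 .
\]
In particular $KA$ is symmetric. So $K$ commutes with $A$, and $A_0$ commutes with $A_1$.

Conversely, if $A_0$ and $A_1$ commute, then $A_1A_0^{-1}\in\Symp$. By Brenier's theorem this matrix induces the unique optimal plan. The geodesic is $((1-t)A_0+tA_1)_\#\mu_0$, which is contained in $\LS(\mu_0)$.
\end{proof}

\end{document}
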